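\documentclass[fleqn,11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,booktabs}
\usepackage[margin=2.57cm]{geometry}
\usepackage[round]{natbib}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\ep}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bx}{\mathbf{x}}
\numberwithin{equation}{section}
\allowdisplaybreaks

\begin{document}

\title{Semiparametric inference on the fractal index of volatility modulated time series observed through an arbitrary monotone transformation}
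\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the variogram estimator of the fractal index $\alpha$ when a volatility modulated process is observed through an unknown monotone transformation. The transformation may be discontinuous or singular, and it may change with the sample size. With power $p=1$, the studentized estimator is shown to be asymptotically standard normal for $|\alpha|<1/4$, although its rate of convergence depends on the transformation. A change of the regression weights extends the result to all $\alpha\in(-1/2,1/2)$. The volatility may depend on the driving noise. Finally, we apply the theory to rounded data. For every tick size the rate is optimal up to a logarithmic factor, and for a fixed tick size every power other than $p=1$ is inconsistent.
\end{abstract}

\section{Introduction}

The fractal index $\alpha$ measures the roughness of surfaces, turbulent flows and financial time series. It is commonly estimated by regressing the logarithm of the empirical variogram of order $p$ on the logarithm of the lag \citep[see][for a survey]{GSP12}. Building on \cite{BNCP09,BNCP11}, \citet[Theorem 3.1]{Ben16} shows that this estimator is asymptotically mixed normal at rate $\sqrt n$ for volatility modulated Gaussian processes with $\alpha<1/4$. Second order differences remove the restriction on $\alpha$ \citep{CHPP13}.

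These results require the process itself to be recorded. In practice it is often rounded, censored, or passed through a nonlinear sensor. Such errors are functions of the signal, so the theory for independent additive noise \citep[e.g.,][]{Chen22,ST23} does not apply. The closest earlier work is \cite{CW04}, who take $p=2$ and a seven times continuously differentiable transformation of a stationary Gaussian process. They obtain a centered mixed normal limit for $|\alpha|<1/4$, but a dominating random bias for $\alpha<-1/4$. At the other extreme, data thresholded at one level lead to crossing counts \citep{FHW94,AW96} and to local time statistics. For the latter there are central limit theorems for diffusions \citep{Jac98}, and first and second order results for fractional Brownian motion \citep{Jeg04,HNX14,PR17,JNP21}. Rounded diffusions are treated by \cite{DJ97} and by \cite{Ros09}, who exploits first absolute powers. The choice $p=1$ is also recommended by \cite{GSP12}, on grounds of robustness.

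The main contribution of this paper is to extend the central limit theorem of \cite{Ben16}, for $p=1$, to data $F_n(\mu+X_{i/n})$, where $F_n$ is unknown and monotone. No smoothness is imposed on $F_n$, and $X$ may have stochastic volatility with leverage. The rate lies between $n^{1/4-\alpha/2}$ and $n^{1/2}$ and is determined by how concentrated the measure $dF_n$ is. One standard error is valid in all cases. The only condition on $F_n$ compares its behavior inside and outside the range of the process, and it disappears if the data are winsorized.

The second contribution is to cover all $\alpha\in(-1/2,1/2)$. The bias for $\alpha\le-1/4$ and the long memory for $\alpha\geq1/4$ both enter through powers of $k^{1-2|\alpha|}$, where $k$ is the lag. Adding these powers as regressors removes both.

The final contribution concerns rounding. We show that our rate is optimal up to logarithms for every tick size. For a fixed tick size we also answer the question in \cite{Ben16} of which power to use: only $p=1$ is consistent.

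The proofs use the Fourier approach to local times \citep{Ber69}, martingale approximation of mixingales \citep{Gor69,McL75}, and a dyadic freezing argument in the spirit of stochastic sewing \citep{Le20}. Averaging over the position of a rounding grid appears in \cite{DJ97}, and our weights are a form of Richardson extrapolation. The new ingredient is a mixingale bound for the Fourier transform of the crossing counts in the level variable (Lemma \ref{lem:mix}). It does not involve $F_n$, which is why all transformations can be handled at once.

Section \ref{sec:setup} gives the assumptions and examples. Section \ref{sec:est} presents the estimator and its asymptotic theory, and Section \ref{sec:concl} concludes. Proofs and the asymptotic variance are in the appendices.

\section{Setup}\label{sec:setup}

Let $(\Omega,\F,(\F_t)_{t\in\R},\PP)$ satisfy the usual conditions and carry an $(\F_t)$-Brownian motion $W$ on $\R$. Fix $\alpha\in(-1/2,1/2)$ and put $H=\alpha+1/2$. Let $c_H>0$ be such that $B^H_t=c_H\int((t-s)_+^\alpha-(-s)_+^\alpha)dW_s$ is a standard fractional Brownian motion (fBm). We assume the following for some $\xi\in(1/2,1)$.

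\begin{enumerate}[label=(A\arabic*),leftmargin=3em]
\item The kernel $g$ vanishes on $(-\infty,0]$, is $C^2$ on $(0,\infty)$, and has $g',g''\in L^2(1,\infty)$. Moreover, $|\frac{d^j}{dx^j}(g(x)-c_Hx^\alpha)|\le Cx^{\alpha+\xi-j}$ for $x\in(0,1]$ and $j=0,1,2$.
\item The volatility $\sigma$ is progressively measurable, with $\sup_{s\le0}\E|\sigma_s|^q<\infty$ for all $q$. On $[0,1]$ its paths are strictly positive and $\xi$-H\"older continuous.
\item $X_0$ is $\F_0$-measurable and one of the following holds:
\begin{enumerate}[label=(\alph*)]
\item $X_t=X_0+\int_{-\infty}^t(g(t-s)-g(-s))\sigma_sdW_s$;
\item $\xi>1-H$ and $X_t=X_0+\int_0^t\sigma_sdG_s$, where $G_t=\int_{-\infty}^t(g(t-s)-g(-s))dW_s$.
\end{enumerate}
\item The level $\mu$ is independent of the filtration and has a Lebesgue density.
\end{enumerate}

These are the two types of volatility modulation in \cite{Ben16}, and $\xi>1/2$ is the requirement made there for $p=1$. Case (a) contains fBm, the Mat\'ern process, and the Brownian semistationary process with gamma kernel $g(x)=c_Hx^\alpha e^{-\lambda x}$, truncated or not. We always take a continuous version of $X$.

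\begin{remark}
The density in (A4) is arbitrary and unknown, and stationary models can supply it themselves. Let $X_t=\int_{-\infty}^tg(t-s)\sigma_sdW_s$ with the gamma kernel, and let $\sigma$ be independent of $W$, and positive and continuous on $[-1,1]$. Take a smooth $\varphi$ supported in $[-1,2]$ with $\varphi=1$ on $[0,1]$. The reciprocal of the Laplace transform of $g$ is proportional to $(\lambda+z)^{\alpha+1}$, so $\varphi=g*f$ for some $f\in L^2(-1,\infty)$. By the Cameron--Martin theorem, the laws of $(\sigma,x+X)$ on $[0,1]$, $x\in\R$, are then equivalent. The limit theorems below therefore also hold for constant $\mu$ in this model.
\end{remark}

\subsection{Extension to monotone transformations}

We observe $Z_{1/n},\dots,Z_1$, where
\[
Z_t=F_n(\mu+X_t)
\]
and $F_n:\R\to\R$ is deterministic, nondecreasing and right-continuous. (The nonincreasing case follows by a change of sign.) Let $\nu_n=dF_n$ be its Stieltjes measure and let $\RR=\{\mu+X_t:t\in[0,1]\}$. Write $\ep=n^{-H}$ for the size of a typical increment. The \emph{energy} of an interval $I$ is
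\[
e_n(I):=(\nu_n\otimes\nu_n)\{(a,a')\in I^2:|a-a'|\le\ep\}.
\]
We call compact intervals $I\subset I'$ an \emph{admissible pair} if $\nu_n(I)>0$ for large $n$ and
\[
\nu_n(I')=O(\nu_n(I)),\qquad e_n(I')=O(e_n(I)).
\]
Here $I$ may be a single point. With such a pair we associate an event and a rate,
\begin{equation}\label{eq:rate}
\Omega_0:=\{I\subset\RR\subset I'\},\qquad r_n:=\nu_n(I)\sqrt{n\ep/e_n(I)}.
\end{equation}
We always have $n^{(1-H)/2}\le r_n\le C\sqrt n$, cf.\ \eqref{eq:energy}. Some restriction to an event is unavoidable, since $Z$ may be constant.

A sequence $T_n$ converges to $N(0,1)$ \emph{stably on} $\Omega_0$ if its conditional law given $A$ converges to $N(0,1)$ for every event $A\subset\Omega_0$ of positive probability. This property passes to countable unions of events. Table \ref{tab:ex} gives examples.

\begin{table}[ht]
\caption{Examples of transformations}\label{tab:ex}
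\begin{center}\footnotesize
\begin{tabular}{llll}
\toprule
Transformation & Order of $e_n(I)$ & Order of $r_n$ & Event covered\\
\midrule
Fixed, absolutely continuous, $F'\in L^2_{loc}$ & $\ep$ & $n^{1/2}$ & $Z$ is not constant\\
Fixed, with jumps & $1$ & $n^{(1-H)/2}$ & $\RR$ contains a jump\\
Cantor function, $D=\log2/\log3$ & $\ep^D$ & $n^{(1-H+HD)/2}$ & $Z$ is not constant\\
Rounding with tick $\delta_n\to0$ & $\max(\ep,\delta_n)$ & $\sqrt{n\min(1,\ep/\delta_n)}$ & $\Omega$\\
Any $\nu_n\neq0$ supported in $I$ & arbitrary & see \eqref{eq:rate} & $I\subset\RR$\\
\bottomrule
\end{tabular}
\end{center}
{\footnotesize Each event is a countable union of events $\Omega_0$. Take $I'=[-N,N]$, and for $I$ a jump point (row 2) or an interval with rational endpoints and positive mass (rows 1, 3 and 4).}
\end{table}

\section{Estimation of, and inference on, the fractal index of transformed data}\label{sec:est}

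Let $\hat\gamma_p(k/n;Z)=(n-k)^{-1}\sum_{i=1}^{n-k}|Z_{(i+k)/n}-Z_{i/n}|^p$. Fix an integer $J\ge0$ and a bandwidth $m\ge J+2$. For $a\in(-1/2,1/2)$, let $w_1(a),\dots,w_m(a)$ be the weights that give the coefficient of $\log k$ in an OLS regression on $\log k$ and $k^{j(1-2|a|)}$, $j=0,\dots,J$. The design has full rank, since a nontrivial linear combination of these functions has at most $J+1$ positive zeros. The weights are thus locally Lipschitz in $a$, and
\begin{equation}\label{eq:w}
\sum_{k=1}^mw_k(a)\log k=1,\qquad \sum_{k=1}^mw_k(a)k^{j(1-2|a|)}=0,\quad j=0,\dots,J.
\end{equation}
For $J=0$ they do not depend on $a$, and
\[
\hat\alpha_0:=\sum_{k=1}^mw_k\log\hat\gamma_1(k/n;Z)-\frac12
\]
is the estimator of \cite{Ben16} with $p=1$. For $J\ge1$, let $\hat\alpha_J$ be a solution, closest to $\hat\alpha_0$, of
\begin{equation}\label{eq:root}
\sum_{k=1}^mw_k(a)k^{-a-1/2}\hat\gamma_1(k/n;Z)=0.
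\end{equation}
Statistics are set to zero when they are undefined.

\begin{proposition}\label{prop:cons}
Suppose (A1)--(A4) hold and $(I,I')$ is admissible. Then $\hat\alpha_J\to\alpha$ in probability on $\Omega_0$, for every $J\geq0$.
\end{proposition}

To define a standard error, split $\{1,\dots,n-m\}$ into consecutive blocks $B$ of length $K_n$, the last possibly shorter, and set
\[
\hat s_n:=\frac{\big(\sum_B(\sum_{i\in B}\hat\eta_i)^2\big)^{1/2}}{\sum_{i=1}^{n-m}|Z_{(i+1)/n}-Z_{i/n}|},\qquad
\hat\eta_i:=\sum_{k=1}^mw_k(\hat\alpha_J)k^{-\hat\alpha_J-1/2}|Z_{(i+k)/n}-Z_{i/n}|.
\]
The following is our main result.

\begin{theorem}\label{th:main}
Suppose (A1)--(A4) hold, $(I,I')$ is admissible, and
\begin{equation}\label{eq:J}
(J+1)(1-2|\alpha|)>1/2.
\end{equation}
Let $K_n\to\infty$ and $K_n/n\to0$. Then, as $n\to\infty$,
\[
T_n:=\frac{\hat\alpha_J-\alpha}{\hat s_n}\to N(0,1)\quad\text{stably on }\Omega_0.
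\]
Moreover, $r_n\hat s_n$ and $(r_n\hat s_n)^{-1}$ are bounded in probability on $\Omega_0$, so $r_n$ is the exact rate.
\end{theorem}

For the unmodified estimator, \eqref{eq:J} reads $|\alpha|<1/4$. For $J=1$ it reads $|\alpha|<3/8$, and every $\alpha$ is covered by some $J$. The interval $\hat\alpha_J\pm1.96\,\hat s_n$ requires no knowledge of $F_n$, $\sigma$ or $r_n$. The next corollary gives two statements without an admissibility condition.

\begin{corollary}\label{cor:all}
Suppose (A1)--(A4) and \eqref{eq:J} hold, and let $K_n$ be as in Theorem \ref{th:main}.
\begin{enumerate}[label=(\roman*)]
\item Let $I$ be a compact interval with $\PP(I\subset\RR)>0$. The Kolmogorov distance between $N(0,1)$ and the law of $T_n$ given $\{I\subset\RR\}$ tends to zero, uniformly over all nonconstant monotone $F$ with $dF$ supported in $I$.
\item Let $F_n=F$ be any monotone function and let $z_-<z_+$. If $T_n$ is computed from the winsorized data $(Z_{i/n}\vee z_-)\wedge z_+$, then $T_n\to N(0,1)$ stably on $\{\inf Z<z_-,\ \sup Z>z_+\}$.
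\end{enumerate}
\end{corollary}

In two leading cases the unstudentized limit is explicit. Let $\LL$ be the density of the measure $A\mapsto\int_0^1\one_A(\mu+X_t)\sigma_tdt$, which exists by Lemma \ref{lem:lt}. Let $\Sigma$ be the function in Appendix \ref{app:var}; it depends only on $(\alpha,m,J)$. Let $\mathcal N$ be standard normal and independent of $\F$.

\begin{theorem}\label{th:explicit}
Suppose (A1)--(A4) and \eqref{eq:J} hold, and $F_n=F$.
\begin{enumerate}[label=(\roman*)]
\item If $F$ is locally absolutely continuous with $F'\in L^2_{loc}$, then, on the event that $Z$ is not constant,
\[
\sqrt n(\hat\alpha_J-\alpha)\stackrel{st}{\to}\mathcal N\,\Big(\frac{\pi\Sigma(0)}2\Big)^{1/2}\,\frac{\big(\int_0^1F'(\mu+X_t)^2\sigma_t^2dt\big)^{1/2}}{\int_0^1F'(\mu+X_t)\sigma_tdt}.
\]
\item On the event that $\RR$ contains a jump of $F$,
\[
n^{1/4-\alpha/2}(\hat\alpha_J-\alpha)\stackrel{st}{\to}\mathcal N\,\Big(\frac14\int_\R\Sigma(\theta)d\theta\Big)^{1/2}\,\frac{\big(\sum_a\Delta F(a)^2\LL(a)\big)^{1/2}}{\int\LL(a)dF(a)}.
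\]
\end{enumerate}
\end{theorem}

\begin{remark}
For $J=0$, the constant $\pi\Sigma(0)/2$ is $\sigma_{m,1}^2$ in \citet[Theorem 3.1]{Ben16}, and (i) is the conclusion of that theorem with volatility $F'(\mu+X_t)\sigma_t$. This volatility may now be unbounded on every interval. Our results do not contain all of that theorem. It allows other powers, vanishing volatility, Gaussian processes specified only through their variogram, and, for $F(x)=x$, the unmodified estimator when $\alpha\le-1/4$.
\end{remark}

\subsection{Choosing the number of additional regressors}

No prior bound on $|\alpha|$ is needed. Let $U$ be an independent uniform variable on $(0,1)$, put $\hat J=\lfloor U+(2-4|\hat\alpha_0|)^{-1}\rfloor$, and use the bandwidth $\max(m,\hat J+2)$. By Proposition \ref{prop:cons}, on $\Omega_0$ and with probability tending to one, $\hat J$ equals $\lfloor U+(2-4|\alpha|)^{-1}\rfloor$, which satisfies \eqref{eq:J}. Because the convergence is stable, Theorem \ref{th:main} holds for this single procedure for all $\alpha\in(-1/2,1/2)$.

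\subsection{Asymptotic theory in the presence of rounding}

Let $F_n(x)=\delta_n\lfloor x/\delta_n\rfloor$, with $F_n(x)=x$ if $\delta_n=0$. For a fixed or vanishing tick size, Theorem \ref{th:main} gives the rate
\[
r_n^*:=\sqrt{n\min(1,n^{-H}/\delta_n)}.
\]
The restriction to $p=1$ cannot be dropped.

\begin{proposition}\label{prop:p}
Suppose (A1)--(A4) hold and $\delta_n=\delta>0$. On the event that $Z$ is not constant, the OLS estimator of $\alpha$ with power $p>0$ converges in probability to $(\alpha+1/2)/p-1/2$.
\end{proposition}

For instance, a rounded Brownian motion analyzed with $p=2$ appears to have fractal index $-1/4$. Our last result shows that no estimator improves on $r_n^*$ by more than a logarithmic factor, even if everything except $\alpha$ is known.

\begin{proposition}\label{prop:lower}
Let $X=B^H$, let $\mu$ be uniform on $[0,1]$, and let $\delta_n\in[0,1]$ be arbitrary. The total variation distance between the laws of $(Z_{i/n})_{i\le n}$ under the indices $\alpha$ and $\alpha+(r_n^*\log^3n)^{-1}$ tends to zero.
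\end{proposition}

\section{Conclusion and open problems}\label{sec:concl}

Inference based on the variogram of order one remains valid after an unknown monotone transformation of the data, and a few additional regressors extend it to the whole range of $\alpha$. Several questions remain. We do not know whether admissibility can be dropped for every fixed $F$ without winsorizing. Optimality has been shown only for rounding, and only up to logarithms. Our results are asymptotic, and the choice of $m$ and $K_n$ in finite samples deserves study, as does the combination of rounding and additive noise.

\appendix
\section{Proofs}

Constants $C,c>0$ may change from line to line, and $\hat f(\theta)=\int e^{\ii\theta x}f(x)dx$. By stopping, we may assume that $\sigma$, $1/\sigma$ and the H\"older constant of $\sigma$ on $[0,1]$ are bounded by a constant. We put $\sigma_t=\sigma_1$ for $t>1$. By conditioning on events determined by $\mu$, we may assume that $\mu$ has a bounded density.

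\subsection{Freezing the volatility}

For $0\le r\le t$ define the $\F_r$-measurable variable
\[
P_r(t):=X_0+\int_{-\infty}^r(g(t-s)-g(-s))\sigma_sdW_s
\]
in case (a). In case (b) put $P_r(t):=X_r+\sigma_r(P^G_r(t)-G_r)$, where the superscript refers to the process $G$. For $r\le r'\le t$ let
\[
\Delta_{r,r'}(t):=P_{r'}(t)-P_r(t)-\sigma_rc_H\int_r^{r'}(t-s)^\alpha dW_s,\qquad R_r(t):=\Delta_{r,t}(t).
\]
Thus $X_t-R_r(t)$ is Gaussian given $\F_r$, with variance at least $c(t-r)^{2H}$.

\begin{lemma}\label{lem:freeze}
After decreasing $\xi>1/2$ slightly, we have for $0\le r\le r'\le t\le t'\le2$, $q\ge2$ and $j=1,2$,
\begin{align*}
&\|\partial_t^jP_r(t)\|_q\le C(t-r)^{H-j}, &&\|\Delta_{r,r'}(t)\|_q\le C(t-r)^{H+\xi},\\
&\|\partial_t^j\Delta_{r,r'}(t)\|_q\le C(t-r)^\xi(t-r')^{H-j}, &&\|R_r(t')-R_r(t)\|_q\le C(t'-r)^\xi(t'-t)^H.
\end{align*}
The bound $\|R_r(r+s)\|_q\le Cs^{H+\xi}$ also holds when $r$ is a stopping time.
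\end{lemma}

\begin{proof}
In case (a) we use the Burkholder--Davis--Gundy and Minkowski inequalities. The first bound follows from $\int_v^\infty|g^{(j)}|^2\le Cv^{2H-2j}$. Next, $\Delta_{r,r'}(t)$ is the integral of $g(t-s)\sigma_s-c_H(t-s)^\alpha\sigma_r$ against $dW_s$ over $[r,r']$. The $j$th derivative of the integrand is at most $C(t-r)^\xi(t-s)^{\alpha-j}$ for $j=0,1,2$. This gives the bounds on $\Delta$, also at stopping times. For the last bound, write $R_r(t')-R_r(t)$ as $\int_t^{t'}\partial_v\Delta_{r,t}(v)dv$ plus a stochastic integral over $[t,t']$.

In case (b),
\begin{align*}
\Delta_{r,r'}(t)&=\int_r^{r'}(\sigma_s-\sigma_r)dG_s+(\sigma_{r'}-\sigma_r)(P^G_{r'}(t)-G_{r'})+\sigma_r\Delta^G_{r,r'}(t),\\
R_r(t')-R_r(t)&=\int_t^{t'}(\sigma_s-\sigma_t)dG_s+(\sigma_t-\sigma_r)(G_{t'}-G_t)+\sigma_r(R^G_r(t')-R^G_r(t)).
\end{align*}
For $H'\in(1-\xi,H)$, Young's inequality bounds such an integral over an interval of length $v$ by $Cv^{\xi+H'}$ times the $H'$-H\"older constant of $G$, which has all moments. Take $H'$ close to $H$ and apply case (a) to $G$.
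\end{proof}

\subsection{Local times}

\begin{lemma}\label{lem:lt}
Almost surely there is a kernel $\ell$ with $\int_0^2f(X_t,t)dt=\iint f(x,t)\ell(x,dt)dx$ for all $f\geq 0$. Write $\ell(x)=\ell(x,[0,1])$.
\begin{enumerate}[label=(\roman*)]
\item For stopping times $T\le1$ and $v\le1$, we have $\E\int\ell(x,[T,T+v])^2dx\le Cv^{2-H}$. For almost every $x$, the measure $\ell(x,\cdot)$ has no atoms in $[0,1]$.
\item Almost surely, $\ell(x)>0$ for almost every $x\in X([0,1])$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) By Lemma \ref{lem:freeze}, for $\tau\le s$,
\[
\|\E[e^{\ii\lambda X_{T+s}}|\F_{T+s-\tau}]\|_2\le e^{-c\lambda^2\tau^{2H}}+C|\lambda|\tau^{H+\xi}.
\]
After subtraction of these conditional means, terms more than $\tau$ apart are orthogonal. Hence
\begin{equation}\label{eq:fourier}
\E\Big|\frac1v\int_0^ve^{\ii\lambda X_{T+s}}ds\Big|^2\le C\Big(\frac\tau v+e^{-c\lambda^2\tau^{2H}}+\lambda^2\tau^{2H+2\xi}\Big).
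\end{equation}
If $y=|\lambda|v^H\ge1$, take $\tau=vy^{-3/(2H+1)}$. Since $H<1$ and $\xi>1/2$, the right side is at most $Cy^{-1-c}$. Plancherel's theorem gives a square integrable occupation density and the stated bound, and disintegration gives the kernel. Summing the bound over the dyadic intervals of length $v$ gives $Cv^{1-H}\to0$, which excludes atoms.

(ii) Let $T$ be the first time $X$ hits $x$, capped at $1$. With $v=2^{-j}$ put
\[
\Upsilon_j:=v^{-1-H}\int_0^v|X_{T+s}-X_T|ds+v^{H-2}\int\ell(y,[T,T+v])^2dy.
\]
We claim that $\liminf_j\Upsilon_j<\infty$ a.s.\ on $\{0<T<1\}$. If $\Upsilon_j\le A$, then $X$ spends at least half of $[T,T+v]$ within $2Av^H$ of $x$. For small $v$, Cauchy--Schwarz then shows that $\{\ell>0\}$ has measure at least $v^H/(4A)$ in that neighborhood. By the claim and Fubini's theorem, $\{\ell>0\}$ therefore has positive upper density at almost every point of $X([0,1])$. Lebesgue's density theorem gives (ii).

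To prove the claim, note that $\|X_{T+s}-P_T(T+s)\|_2\le Cs^H$. By (i) and Fatou's lemma, applied to averages over $j\le N$, it suffices to show that a.s.\ on $\{T>0\}$
\begin{equation}\label{eq:pred}
\sum_{j\le N}2^{jH}\sup_{s\le2^{-j}}|P_T(T+s)-X_T|=O(N).
\end{equation}
Case (b) reduces to case (a) for $G$. In case (a), let $\mathcal M_t=\int_0^{t\vee0}\sigma dW$ and $g_s(y)=g(y+s)-g(y)$. Integration by parts gives
\[
P_T(T+s)-X_T=P_0(T+s)-P_0(T)+g_s(T)\mathcal M_T-\int_0^Tg_s'(y)(\mathcal M_T-\mathcal M_{T-y})dy.
\]
The terms outside the integral are $O(s)$, since $P_0$ has a $C^1$ version on $(0,2]$ by Lemma \ref{lem:freeze}. Also $|g_s'(y)|\le Cy^{\alpha-1}\min(1,s/y)$. For $s\le2^{-j}$ the integral is thus at most
\[
C2^{-jH}\sum_{l\ge0}2^{-c|l-j|}Q_l(T),\qquad Q_l(t):=2^{l/2}\sup_{0\le y\le2^{-l}}|\mathcal M_t-\mathcal M_{t-y}|.
\]
So \eqref{eq:pred} follows if $\sup_{t\le1}\sum_{l\le N}Q_l(t)=O(N)$ a.s.

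For $t\in2^{-N}\mathbb Z\cap[0,1]$ and $-1\le l<N$, let $O_l(t)$ be $2^{l/2}$ times the oscillation of $\mathcal M$ on $[t-2^{-l},t-2^{-l-1}]$. For $l=N$ use $[t-2^{-N},t]$. Since $\sigma$ is bounded, successive conditioning gives $\E\exp(\sum_lO_l(t))\le C^N$. By Borel--Cantelli, $\max_t\sum_lO_l(t)=O(N)$ a.s. For arbitrary $t$, with $t'$ the next grid point, $Q_j(t)\le\sum_{l=j-1}^N2^{(j-l)/2}O_l(t')$ for $j\le N$. This completes the proof.
\end{proof}

Fix integers $K,d\geq1$. Let $y_i\in\R^{2d}$ collect $\ep^{-1}(X_{(i+j)/n}-X_{i/n})$ and $\sqrt n(W_{(i+j)/n}-W_{i/n})$, $j=1,\dots,d$. Its moments are bounded uniformly in $i$ and $n$. Let $y(s)$ collect $sB^H_j$ and $W_j-W_0$.

\begin{lemma}\label{lem:lln}
Suppose $|f(x,y)|\le C(1+|y|)\one\{|x|\le|y|\}$ and $y\mapsto f(\cdot,y)$ is continuous into $L^1(\R)$. Put $\varphi(s)=\E\int f(x,y(s))dx$. Then, for $t\le1$, in $L^1(dx\otimes\PP)$,
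\[
\Lambda^f_{n,t}(x):=\frac K{n\ep}\sum_{0\le i\le nt,\ i\in K\mathbb Z}f\Big(\frac{x-X_{i/n}}\ep,y_i\Big)\to\int_0^t\varphi(\sigma_s)\ell(x,ds).
\]
\end{lemma}

\begin{proof}
The norms of both sides are at most $C\sup_y(1+|y|)^{-3}\|f(\cdot,y)\|_{L^1}$. In this weighted norm, $f$ is a limit of finite sums of functions $f_1(x)e^{\ii\langle z,y\rangle}$, where $f_1$ is a Schwartz function and $\hat f_1$ has compact support. Indeed, cut $f$ off in $y$, periodize with a large period, take Fej\'er sums, and approximate the coefficients in $L^1$. It suffices to treat one such function. Then
\[
\hat\Lambda^f_{n,t}(\lambda)=\hat f_1(\ep\lambda)\frac Kn\sum_ie^{\ii\lambda X_{i/n}+\ii\langle z,y_i\rangle}.
\]
For $i/n\in(r,r+\tau]$, Lemma \ref{lem:freeze} shows that replacing $X$ by $\sigma_rB^H$ changes $y_i$ by $O((\tau+d/n)^\xi+(i-nr)^{H-1})$ in $L^2$. The normalized increments of $(B^H,W)$ are stationary and ergodic, with a law not depending on $n$. Apply the ergodic theorem on intervals of length $\tau$ and let $\tau\to0$. This shows that $\hat\Lambda^f_{n,t}(\lambda)\to\int_0^te^{\ii\lambda X_s}\varphi(\sigma_s)ds$ in $L^2(\PP)$ for each $\lambda$.

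For $1\le|\lambda|\le C/\ep$, repeat the proof of \eqref{eq:fourier} with $v=1$ and $\tau=|\lambda|^{-3/(2H+1)}$, noting that $n\tau\to\infty$ uniformly. Freezing at $i/n-\tau$ changes $y_i$ by $O(\tau^\xi)=O(|\lambda|\tau^{H+\xi})$. The frozen phase has conditional variance at least $c\lambda^2\tau^{2H}-C$. Hence $\E|\hat\Lambda^f_{n,t}(\lambda)|^2\le C(1+|\lambda|)^{-1-c}$. Dominated convergence and Plancherel's theorem give convergence in $L^2(dx\otimes\PP)$. The expected $L^1$ mass outside $[-N,N]$ vanishes as $N\to\infty$, uniformly in $n$, so the convergence also holds in $L^1$.
\end{proof}

\subsection{The mixingale bound}

In this subsection \eqref{eq:J} holds and $w_k=w_k(\alpha)$. Only the second set of identities in \eqref{eq:w} is used. For $\bx=(x_0,\dots,x_m)$ let
\[
\psi(x;\bx):=\sum_{k=1}^mw_kk^{-H}\one\{x_0\wedge x_k<x\le x_0\vee x_k\}.
\]
Clearly
\begin{equation}\label{eq:psi}
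\|\psi(\cdot;\bx)-\psi(\cdot;\bx')\|_{L^1}\le C|\bx-\bx'|,\qquad|\hat\psi(\theta;\bx)|\le C\min\big(\max_k|x_k-x_0|,\,|\theta|^{-1}\big).
\end{equation}
Let $N^u$ be the vector with entries $N^u_k=c_H\int_{-u}^k(k-s)^\alpha dW_s$, $k=0,\dots,m$, and put $\Phi_u(\theta;\bx,s):=\E\hat\psi(\theta;\bx+sN^u)$. We use the rescaled coordinates
\[
z_1=u^{1-H}(x_1-x_0),\qquad z_k=u^{2-H}\big(x_k-x_0-k(x_1-x_0)\big),\quad k\ge2,
\]
and write $[\bx]_u=|z|$ and $|\bx|_u=u^{-H}|x_0|+|z|$. Finally, let $\rho_0=\min(1,(J+1)(1-2|\alpha|))>1/2$.

\begin{lemma}\label{lem:gauss}
There is an integer $u_0$ such that, for $u\ge u_0$ and $s,s'$ in a compact subset of $(0,\infty)$,
\begin{align*}
|\Phi_u(\theta;\bx,s)|&\le Cu^{-\rho_0}e^{-c\theta^2}(1+[\bx]_u)^C,\\
|\Phi_u(\theta;\bx,s)-\Phi_u(\theta;\bx',s')|&\le Cu^{-\rho_0}e^{-c\theta^2}(1+[\bx]_u+[\bx']_u)^C\big(|\bx-\bx'|_u+|s-s'|\big).
\end{align*}
\end{lemma}

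\begin{proof}
First let $s=1$. An interval with midpoint $M$ and length $|y|$ has Fourier transform $e^{\ii\theta M}\int_0^{|y|}\cos(\theta x/2)dx$. For $t\in\R$, $\zeta\in\mathbb C$ and $v\in[1/2,2]$, define
\[
\Gamma(t,\zeta,v):=e^{t^2v/8}\int_\R\Big(\int_0^{|y|}\cos(tx/2)dx\Big)\frac{e^{-(y-\zeta)^2/(2v)}}{\sqrt{2\pi v}}dy.
\]
This function is even in $t$ and even in $\zeta$. Each of its partial derivatives is bounded by $C(1+|t|+|\zeta|)^C\exp(t^2/4+(\operatorname{Im}\zeta)^2)$.

We have $\operatorname{Var}N^u_k=c_1(u+k)^{2H}$ with $c_1=c_H^2/(2H)$. Put $\operatorname{Var}(N_k^u-N_0^u)=k^{2H}v_k$ and $\beta_k=c_1((u+k)^{2H}-u^{2H})/2$. The midpoint $(N^u_0+N^u_k)/2$ has covariance $\beta_k$ with $N^u_k-N^u_0$, and its variance is $c_1u^{2H}+\beta_k-k^{2H}v_k/4$. Completing the square gives
\begin{equation}\label{eq:Phi}
\Phi_u(\theta;\bx,1)=e^{\ii\theta x_0-c_1\vartheta^2/2}\sum_kw_ke^{\ii t_k\zeta_k/2}\,\Gamma(t_k,\zeta_k,v_k),
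\end{equation}
where $\vartheta=\theta u^H$, $t_k=\vartheta(k/u)^H$ and $\zeta_k=k^{-H}(x_k-x_0+\ii\theta\beta_k)$. Further,
\begin{align*}
\zeta_k&=(z_1+\ii c_1H\vartheta)(k/u)^{1-H}+\big(\text{a linear form in $(\vartheta,z)$ with coefficients }O(u^{H-2})\big),\\
v_k&=1-k^{-2H}c_H^2\int_u^\infty((y+k)^\alpha-y^\alpha)^2dy=1-c_2(k/u)^{2-2H}+O(u^{-1}),
\end{align*}
for a constant $c_2\geq0$. The product $t_k\zeta_k$ is a quadratic form in $(\vartheta,z)$ with coefficients $O(1/u)$, and $|e^{\ii t_k\zeta_k/2}|\le1$.

Write $\mathcal O(b)$ for a function of $(\vartheta,z)$ which, together with its gradient, is bounded by $Cb(1+|\vartheta|+|z|)^Ce^{c_1\vartheta^2/4}$. For $u\ge u_0$, all arguments of $\Gamma$ below satisfy $v\in[1/2,2]$ and $t^2/4+(\operatorname{Im}\zeta)^2\le c_1\vartheta^2/4$. Taylor's formula with integral remainder gives
\[
e^{\ii t_k\zeta_k/2}\Gamma(t_k,\zeta_k,v_k)=\tilde\Gamma\big((k/u)^H,(k/u)^{1-H}\big)+\mathcal O(u^{-1}),
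\]
where $\tilde\Gamma(a,b):=\Gamma(\vartheta a,(z_1+\ii c_1H\vartheta)b,1-c_2b^2)$ is even in each argument. One of its two arguments has square $O(1/u)$, so it can be replaced by zero at cost $\mathcal O(u^{-1})$. The other has square $(k/u)^{1-2|\alpha|}$. Expanding in that argument gives
\[
\sum_{j=0}^JC_j(\vartheta,z)(k/u)^{j(1-2|\alpha|)}+\mathcal O(u^{-\rho_0}),
\]
where the $C_j$ do not depend on $k$. By \eqref{eq:w}, the sum over $j$ cancels in \eqref{eq:Phi}.

Thus $\Phi_u(\theta;\bx,1)=e^{\ii\theta x_0}\Theta_u(\vartheta,z)$, where $\Theta_u$ and its gradient are at most $Cu^{-\rho_0}e^{-c\vartheta^2}(1+|z|)^C$. By scaling, $\Phi_u(\theta;\bx,s)=s\exp(\ii\vartheta u^{-H}x_0)\Theta_u(s\vartheta,z/s)$. Both claims follow, since $|\vartheta|\ge|\theta|$.
\end{proof}

Let $\G_j=\F_{j/n}\vee\sigma(\mu)$ and $\E_j=\E[\,\cdot\,|\G_j]$. Put $\bx_i=\ep^{-1}(X_{(i+k)/n})_{k=0}^m$. Let $\bx_i^u$ be the same vector for the process $X-R_{(i-u)/n}$, so that $\|\bx_i-\bx_i^u\|_q\le C_un^{-\xi}$. Fix $\rho$ with $1/2<\rho<\min(\rho_0,\xi)$.

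\begin{lemma}\label{lem:mix}
For $u_0<i\le n$, $1\le u\le i$ and $\theta\in\R$, we have $\|\E_{i-u}\hat\psi(\theta;\bx_i^{u_0})\|_2\le Cu^{-\rho}/(1+|\theta|)$.
\end{lemma}

\begin{proof}
Put $\mathbf p^u=\ep^{-1}(P_{(i-u)/n}((i+k)/n))_k$ and $s^u=\sigma_{(i-u)/n}$. Build $N^u$ from the Brownian motion $\sqrt n(W_{(i+\cdot)/n}-W_{i/n})$. Then $\bx_i^u=\mathbf p^u+s^uN^u$, and
\[
\phi_u:=\E_{i-u}\hat\psi(\theta;\bx_i^u)=\Phi_u(\theta;\mathbf p^u,s^u).
\]
By Lemma \ref{lem:freeze}, $[\mathbf p^u]_u$ has bounded moments. Hence $\|\phi_u\|_2\le Cu^{-\rho_0}e^{-c\theta^2}$ for $u\geq u_0$. For $2u\le i$, the tower property gives
\[
\phi_{2u}=\E_{i-2u}\Phi_u(\theta;\tilde{\mathbf p},s^{2u}),\qquad\tilde{\mathbf p}:=\mathbf p^{2u}+s^{2u}(N^{2u}-N^u).
\]
The entries of $\mathbf p^u-\tilde{\mathbf p}$ are $\ep^{-1}\Delta_{(i-2u)/n,(i-u)/n}((i+k)/n)$. By Lemma \ref{lem:freeze}, $|\mathbf p^u-\tilde{\mathbf p}|_u+|s^u-s^{2u}|$ is $O((u/n)^\xi)$ in every $L^q$. Lemma \ref{lem:gauss} yields
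\[
\|\E_{i-2u}\phi_u-\phi_{2u}\|_2\le Ce^{-c\theta^2}u^{-\rho_0}(u/n)^\xi\le Ce^{-c\theta^2}u^{\rho-\rho_0}n^{-\rho}.
\]
Telescoping over $u_0,2u_0,4u_0,\dots$ gives $\|\E_{i-u}\phi_{u_0}\|_2\le Ce^{-c\theta^2}(u^{-\rho_0}+n^{-\rho})$ for $u=2^ju_0\le i$. Other $u\geq u_0$ follow because conditional expectation is a contraction, and $u<u_0$ follows from \eqref{eq:psi}.
\end{proof}

The next lemma is a version of the classical martingale approximation.

\begin{lemma}\label{lem:mart}
Let $\chi_1,\dots,\chi_n$ be real or complex variables, with $\chi_i$ measurable for $\G_{(i+m)\wedge n}$. Suppose $\|\chi_i\|_2\le An^{-1/2}$ and $\|\E_{i-u}\chi_i\|_2\le An^{-1/2}u^{-\rho}$ for $1\le u\le i$. Put $D_j=(\E_j-\E_{j-1})\sum_i\chi_i$. Split $\{1,\dots,n\}$ into blocks $B$ of length $K\le n$, the last possibly shorter, and write $\chi_B,D_B$ for block sums.
\begin{enumerate}[label=(\roman*)]
\item $(\sum_B\|\chi_B-D_B\|_2^2)^{1/2}\le CAK^{-c}$ and $\sum_j\|D_j\|_2^2\le CA^2$.
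\end{enumerate}
If the $\chi_i$ are real, $A$ is fixed and $\sum_i\E\chi_i^4\to0$, then also:
\begin{enumerate}[label=(\roman*),start=2]
\item $\sum_j\E[D_j^2\one\{|D_j|>e\}]\to0$ for each $e>0$.
\item Let $K$ be fixed and let $N=N^n$ be $(\G_j)$-martingales bounded in $L^2$, with increments $\Delta_jN$ and $\Delta_BN$. The partial sums of $D_B\Delta_BN-\sum_{j\in B}\E_{j-1}[D_j\Delta_jN]$ tend to zero in probability, uniformly.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $A=1$. Put $d_{i,u}=(\E_{i-u}-\E_{i-u-1})\chi_i$ for $1\le i\le n$ and $-m\le u<i$, and zero otherwise. Then $\chi_i=\E_0\chi_i+\sum_ud_{i,u}$ and $D_j=\sum_ud_{j+u,u}$. The $d_{i,u}$ are orthogonal in either index when the other is fixed. With $\omega_u^2=\sum_i\|d_{i,u}\|_2^2$, we get $\omega_u\le1$ and $\sum_{u\ge U}\omega_u^2\le U^{-2\rho}$. Cauchy--Schwarz on dyadic ranges gives
\begin{equation}\label{eq:tail}
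\Big(\sum_j\Big\|\sum_{u>U}d_{j+u,u}\Big\|_2^2\Big)^{1/2}\le\sum_{u>U}\omega_u\le CU^{1/2-\rho}.
\end{equation}

(i) The second claim follows from $\sum_u\omega_u\le C$. For fixed $u$, at most $2|u|$ terms survive in $\sum_{i\in B}(d_{i,u}-d_{i+u,u})$. The square root of the sum over $B$ of the squared norms of these expressions is thus at most $\min(2\omega_u,C(|u|/K)^{1/2})$. Summing over $u$, split at $U=K^{1/4}$, gives $CK^{-c}$. Finally, $\sum_i\|\E_0\chi_i\|_2\le Cn^{1/2-\rho}\le CK^{-c}$.

(ii) Split $D_j=D_j'+D_j''$ into the terms $u\le U$ and $u>U$. Then $D_j^2\one\{|D_j|>e\}\le16e^{-2}(D_j')^4+4(D_j'')^2$. For fixed $U$ we have $\sum_j\E(D_j')^4\to0$, and \eqref{eq:tail} controls the rest.

(iii) Replace $D_j$ by $D_j\one\{|D_j|\le e\}$ minus its conditional mean. By (ii) and Cauchy--Schwarz, the total error vanishes in $L^1$. The new block terms are martingale differences with second moments at most $CK^2e^2\E(\Delta_BN)^2$. Apply Doob's inequality and let $e\to0$.
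\end{proof}

\subsection{Proofs of the limit theorems}

On $\Omega_0$, the increments of $Z$ depend only on the restriction of $\nu_n$ to $I'$. We may thus assume that $\nu_n$ is supported in $I'$. Write $a_n=\nu_n(I)$, $e_n=e_n(I)$ and $b_n=\sqrt{n\ep e_n}$, so that $r_n=n\ep a_n/b_n$. Let $\pi_n$ be the image of $\nu_n\otimes\nu_n/e_n$ under $(a,a')\mapsto(a,(a'-a)/\ep)$.

Partition $\R$ into intervals of length $\ep$. The sum of their squared $\nu_n$-masses is at most $e_n(I')\le Ce_n$. By Cauchy--Schwarz, uniformly in $h$ and $x$,
\begin{equation}\label{eq:energy}
\pi_n(\R\times[h,h+1])\le C,\qquad\nu_n([x,x+\ep])\le C\sqrt{e_n},\qquad\ep a_n^2\le Ce_n.
\end{equation}
In particular $\ep a_n\le Cb_n/\sqrt n$.

Proposition \ref{prop:cons} and Theorem \ref{th:main} may be checked along subsequences. So assume that $\nu_n/a_n\to\nu$ weakly and $\pi_n\to\pi$ vaguely. Then $\nu(I)\ge1$ and $\pi(I\times[-1,1])\ge1$. Since $\mu$ has a density, Lemma \ref{lem:lt}(ii) and Fubini's theorem give
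\begin{equation}\label{eq:pos}
\int_I\ell(a-\mu)\nu(da)>0,\qquad\int_{I\times[-1,1]}\ell(a-\mu)\pi(da,dh)>0\qquad\text{a.s.\ on }\Omega_0.
\end{equation}
Since the density is bounded and translations are continuous in $L^1$, we also have
\begin{equation}\label{eq:transfer}
\Lambda_n\to\Lambda\text{ in }L^1(dx\otimes\PP)\quad\Longrightarrow\quad\frac1{a_n}\int\Lambda_n(a-\mu)\nu_n(da)\to\int\Lambda(a-\mu)\nu(da)\text{ in }L^1(\PP).
\end{equation}

\begin{proof}[Proof of Proposition \ref{prop:cons}]
By monotonicity, $|F_n(x)-F_n(y)|=\nu_n((x\wedge y,x\vee y])$. Apply Lemma \ref{lem:lln}, with $K=1$, to the indicator of the interval between $0$ and the $k$th coordinate of $y$. By \eqref{eq:transfer},
\begin{equation}\label{eq:A}
\frac1{n\ep a_n}\sum_{i\le nt}|Z_{(i+k)/n}-Z_{i/n}|\stackrel{P}{\to}k^HA_t,\qquad A_t:=\sqrt{\frac2\pi}\int\!\!\int_0^t\sigma_s\ell(a-\mu,ds)\nu(da).
\end{equation}
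Each summand has expectation $O(\ep a_n)$, so boundary terms are negligible. The process $A$ is continuous by Lemma \ref{lem:lt}(i), so the convergence is uniform in $t$ by monotonicity. By \eqref{eq:pos}, $A_1>0$ on $\Omega_0$. There,
\[
q_k:=k^{-H}\hat\gamma_1(k/n;Z)/\hat\gamma_1(1/n;Z)\stackrel{P}{\to}1,
\]
which settles the case $J=0$. Equation \eqref{eq:root} reads $G_n(a):=\sum_kw_k(a)k^{\alpha-a}q_k=0$. By \eqref{eq:w}, for $a$ near $\alpha$,
\begin{align}
G_n(a)-G_n(\alpha)&=\sum_kw_k(a)(k^{\alpha-a}-1)q_k+\sum_k(w_k(a)-w_k(\alpha))(q_k-1)\nonumber\\
&=-(a-\alpha)\big(1+O(|a-\alpha|+\max_k|q_k-1|)\big).\label{eq:lin}
\end{align}
Since $G_n(\alpha)\to0$ in probability, there is a root within $o_P(1)$ of $\alpha$. A root closest to $\hat\alpha_0$ is therefore consistent.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
For $1\le i\le n-m$ put
\[
\eta_i:=\sum_kw_k(\alpha)k^{-H}|Z_{(i+k)/n}-Z_{i/n}|=\int\psi\big((a-\mu)/\ep;\bx_i\big)\nu_n(da).
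\]
For $u<i\le n-m$, define $\chi_i^u$ as $\eta_i/b_n$ with $\bx_i^u$ in place of $\bx_i$. Set it to zero for other $i$, and let $\chi_i=\chi_i^{u_0}$.

\emph{Step 1: Martingale approximation.} Integrating over $\mu$ and using \eqref{eq:psi} gives
\begin{equation}\label{eq:L1}
\sum_i\E|\eta_i/b_n-\chi_i|\le C\ep a_n(1+n^{1-\xi})/b_n\le Cn^{1/2-\xi}\to0.
\end{equation}
Plancherel's theorem in the variable $\mu$, Lemma \ref{lem:mix} and \eqref{eq:energy} give
\begin{equation}\label{eq:planch}
\|\E_{i-u}\chi_i\|_2^2\le\frac{C\ep u^{-2\rho}}{b_n^2}\int\frac{|\hat\nu_n(\theta/\ep)|^2}{1+\theta^2}d\theta\le\frac{Cu^{-2\rho}}n\int e^{-|h|}\pi_n(da,dh)\le\frac{Cu^{-2\rho}}n.
\end{equation}
Likewise $\|\chi_i\|_2^2\le C/n$, by \eqref{eq:psi}.

Next, $b_n|\chi_i|$ is at most $C$ times the $\nu_n$-mass of an interval of length $\ep L$ translated by $\mu$, where $L\ge1$ has bounded moments. This mass is at most $CL\sqrt{e_n}$, and the integral of its square over $\mu$ is at most $CL^2\ep e_n$. Hence $\sum_i\E\chi_i^4\le C/(n\ep)\to0$, and Lemma \ref{lem:mart} applies. Put $M^n_t=\sum_{j\le nt}D_j$. By \eqref{eq:L1}, for any block length $K\le n$,
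\begin{equation}\label{eq:blocks}
\E\Big(\sum_B(\eta_B/b_n-D_B)^2\Big)^{1/2}\le CK^{-c}+Cn^{1/2-\xi}.
\end{equation}
With $K=n$ this shows that $b_n^{-1}\sum_i\eta_i-M_1^n\to0$ in probability.

\emph{Step 2: The conditional variance.} Fix $K$ and take $d=K+m$ in Lemma \ref{lem:lln}. Let $\Psi(x;y)=\sum_{j=1}^K\psi(x;y^{(j)},\dots,y^{(j+m)})$, where $y^{(j)}$ is the $j$th $X$-coordinate of $y$. Put $f_h(x,y)=K^{-1}\Psi(x;y)\Psi(x+h;y)$. Up to a negligible boundary block,
\[
b_n^{-2}\sum_{B\subset[1,nt]}\eta_B^2=\int\Lambda_{n,t}^{f_h}(a-\mu)\pi_n(da,dh).
\]
The function $\Psi(\cdot;y)$ has uniformly bounded variation and is supported in $[-|y|,|y|]$. Hence $\|f_h(\cdot,y)-f_{h'}(\cdot,y)\|_{L^1}\le C_K|h-h'|$ and $\E\|f_h(\cdot,y_i)\|_{L^1}\le C_K(1+|h|)^{-2}$. The convergence in Lemma \ref{lem:lln} is therefore locally uniform in $h$, and large $h$ are negligible by \eqref{eq:energy}. As in \eqref{eq:transfer}, the last display converges in probability to the continuous increasing process
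\begin{equation}\label{eq:VK}
V_t^K:=\int\!\!\int_0^t\kappa_K(h;\sigma_s)\ell(a-\mu,ds)\pi(da,dh).
\end{equation}
Here $\kappa_K(h;s):=\E\int f_h(x,y(s))dx$ has Fourier transform $s^2\Sigma_K(s\theta)$, with $\Sigma_K$ as in Appendix \ref{app:var}. By monotonicity the convergence is uniform in $t$.

Let $\langle M^n\rangle_t=\sum_{j\le nt}\E_{j-1}D_j^2$. By \eqref{eq:blocks} and Lemma \ref{lem:mart}(ii)--(iii) with $N=M^n$,
\[
\limsup_n\E\Big[1\wedge\sup_t\big|\langle M^n\rangle_t^{1/2}-(V_t^K)^{1/2}\big|\Big]\le CK^{-c}.
\]
So $V^K$ converges uniformly in probability to a continuous process $V$, and $\langle M^n\rangle\to V$.

\emph{Step 3: Stable convergence.} We use \citet[Theorem IX.7.28]{JS03} in the following form. Suppose that the Lindeberg condition holds and that $\langle M^n\rangle_t\to V_t$ in probability, with $V$ continuous. Suppose also that
\begin{equation}\label{eq:orth}
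\sum_{j\le nt}\E_{j-1}[D_j\Delta_jN]\stackrel{P}{\to}0
\end{equation}
for $N=W$ and for every bounded martingale $N$ orthogonal to $W$. Then $M^n$ converges stably, in the Skorokhod topology, to a process which is conditionally a continuous centered Gaussian martingale with variance $V$. Only \eqref{eq:orth} remains to be checked.

For $N=W$, Lemma \ref{lem:mart}(iii) and \eqref{eq:blocks} reduce the claim to $b_n^{-1}\sum_B\eta_B\Delta_BW\to0$ for each fixed $K$. Let $f$ be $\Psi$ times the $K$th $W$-coordinate of $y$. Up to a boundary block, the $L^1$ norm of the sum is at most $C(\sqrt n\,\ep a_n/b_n)\E\|\Lambda^f_{n,t}\|_{L^1}$, and the factor in parentheses is bounded. Since $\int f(x,y)dx$ is odd in $y$, the limit in Lemma \ref{lem:lln} is zero.

Now let $N$ be orthogonal to $W$. By \eqref{eq:tail} we may replace $D_j$ by $\sum_{u\le U}d_{j+u,u}$, with $U$ fixed. By \eqref{eq:psi},
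\[
\|\hat\psi(\theta;\bx_i^{u_0})-\hat\psi(\theta;\bx_i^{U+1})\|_2^2\le C/(n^{2\xi}+\theta^2).
\]
The computation in \eqref{eq:planch} then gives $\|\chi_i-\chi_i^{U+1}\|_2^2\le Cn^{-1-\xi}$, except for a bounded number of initial indices, which are negligible. So we may also replace $\chi_i$ by $\chi_i^{U+1}$. The latter is a function of $\G_{i-U-1}$-measurable variables and of later increments of $W$. By the martingale representation theorem, its martingale increments after time $i-U-1$ are stochastic integrals with respect to $W$. They contribute zero to \eqref{eq:orth}. We conclude that
\begin{equation}\label{eq:clt}
b_n^{-1}\sum_i\eta_i\stackrel{st}{\to}\sqrt{V_1}\,\mathcal N.
\end{equation}

\emph{Step 4: $V_1>0$ on $\Omega_0$.} By Lemma \ref{lem:Sigma}, $s^2\Sigma_K(s\theta)\ge c$ for $|\theta|\le\theta_0$, for all large $K$ and all values $s$ of $\sigma$. Choose an even Schwartz function $\kappa\ge0$, positive on $[-1,1]$, with $\hat\kappa\le c\one_{[-\theta_0,\theta_0]}$. A small multiple of the squared Fourier transform of a narrow even bump will do. Then $\kappa_K(\cdot;s)-\kappa$ is positive definite. So, for real continuous $\varphi$,
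\[
\int\varphi(a)\varphi(a+\ep h)\big(\kappa_K(h;s)-\kappa(h)\big)\pi_n(da,dh)\ge0.
\]
Letting $n\to\infty$ shows that $\int(\kappa_K(h;s)-\kappa(h))\pi(\cdot,dh)$ is a nonnegative measure for each $s$. Thus $V_1^K$, and hence $V_1$, is at least $\int\ell(a-\mu)\kappa(h)\pi(da,dh)$. This is positive on $\Omega_0$ by \eqref{eq:pos}.

\emph{Step 5: The estimator.} We work on $\Omega_0$. The boundary terms and the factors $n/(n-k)$ change $n\hat\gamma_1(k/n;Z)$ by $O_P(\ep a_n)=o_P(b_n)$. By \eqref{eq:A} and \eqref{eq:clt}, $r_nG_n(\alpha)$ converges stably to $\sqrt{V_1}\mathcal N/A_1$. For $J\ge1$, \eqref{eq:lin} gives
\begin{equation}\label{eq:limit}
r_n(\hat\alpha_J-\alpha)\stackrel{st}{\to}\sqrt{V_1}\,\mathcal N/A_1.
\end{equation}
For $J=0$, Step 1 applies to all weights that sum to zero, so $q_k-1=O_P(1/r_n)$. Hence $\hat\alpha_0-\alpha=\sum_kw_k\log q_k=G_n(\alpha)+o_P(1/r_n)$, and \eqref{eq:limit} holds again.

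\emph{Step 6: The standard error.} Now take blocks of length $K_n$. Lemma \ref{lem:mart}(iii) with $K=1$ gives $\sum_jD_j^2\to V_1$. The difference $\sum_BD_B^2-\sum_jD_j^2$ is the terminal value of a martingale whose predictable variation is at most
\[
4\langle M^n\rangle_1\sup_{|t-s|\le K_n/n}|M^n_t-M^n_s|^2.
\]
This tends to zero because $M^n$ has a continuous limit. By Lenglart's inequality and \eqref{eq:blocks}, $b_n^{-2}\sum_B\eta_B^2\to V_1$ in probability.

Let $S_B=\sum_{i\in B}\sum_k|Z_{(i+k)/n}-Z_{i/n}|$. By the uniform convergence in \eqref{eq:A}, $\sum_BS_B=O_P(n\ep a_n)$ and $\max_BS_B=o_P(n\ep a_n)$. Therefore, on $\Omega_0$,
\[
\Big(\sum_B(\hat\eta_B-\eta_B)^2\Big)^{1/2}=O_P(|\hat\alpha_J-\alpha|)\Big(\sum_BS_B^2\Big)^{1/2}=o_P(n\ep a_n/r_n)=o_P(b_n).
\]
Thus $r_n\hat s_n\to\sqrt{V_1}/A_1\in(0,\infty)$ in probability on $\Omega_0$. Together with \eqref{eq:limit}, this proves the theorem.
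\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:all}]
For (i), choose $F_n$ attaining the supremum up to $1/n$. The pair $(I,[-N,N])$ is admissible for all large $N$, so Theorem \ref{th:main} applies. For (ii), we may assume that $F$ is nondecreasing and that the event is nonempty. The function $(F\vee z_-)\wedge z_+$ has a nonzero Stieltjes measure supported in $I=[\inf\{F\ge z_-\},\sup\{F\le z_+\}]$, and $I\subset\RR$ on the event.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:explicit}]
In the proof of \eqref{eq:limit}, $a_n$ and $e_n$ may be replaced by sequences of the same order. Take $a_n=1$, so that $A_1=\sqrt{2/\pi}\int\LL\,dF$ on $\Omega_0$.

For (i), take $e_n=\ep$. Continuity of translations in $L^2$ gives $\pi(da,dh)=F'(a)^2da\,dh$ on $I'\times\R$. By \eqref{eq:VK}, $V_1^K=\Sigma_K(0)\int_0^1F'(\mu+X_t)^2\sigma_t^2dt$ on $\Omega_0$.

For (ii), take $e_n=1$. Only the diagonal of $\nu_n\otimes\nu_n$ survives, so the limit measure has mass $\Delta F(a)^2$ at $(a,0)$ for $a\in I'$, and no other mass. Thus $V_1^K=(2\pi)^{-1}\int\Sigma_K(\theta)d\theta\,\sum_a\Delta F(a)^2\LL(a)$ on $\Omega_0$.

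In both cases let $K\to\infty$, use Lemma \ref{lem:Sigma}, and take the unions of events in Table \ref{tab:ex}.
\end{proof}

\subsection{Proofs related to rounding}

\begin{proof}[Proof of Proposition \ref{prop:p}]
By uniform continuity of $X$, for large $n$ all absolute increments of $Z$ over at most $m$ steps lie in $\{0,\delta\}$. Then $\hat\gamma_p=\delta^{p-1}\hat\gamma_1$, so the regression slope does not depend on $p$. It converges to $H$ by Proposition \ref{prop:cons}. The estimator is the slope divided by $p$, minus $1/2$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:lower}]
We show that the data are determined by few, adaptively chosen, values of $X$, an idea familiar from \cite{SS10}. Let $H'=H+(r_n^*\log^3n)^{-1}$.

We first compare covariances. For a unit vector $v\in\R^n$, the variance of $\sum_jv_jB^H_{j/n}$ is a smooth positive function of $H$ times
\[
Q(H):=\int_0^\infty\Big|\sum_jv_j(e^{\ii\lambda j/n}-1)\Big|^2\lambda^{-1-2H}d\lambda.
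\]
Locally uniformly in $H$, we have $cn^{-2}\le Q(H)\le Cn$; for the lower bound, integrate over $[2\pi n,4\pi n]$. Since $\log Q$ is convex, it is locally Lipschitz with constant $C\log n$. Hence every linear form in $(X_{j/n})_{j\le n}$ has variances under $H'$ and $H$ whose ratio is within $\tau:=C(r_n^*\log^2n)^{-1}$ of one.

Let $2^{L-1}\le n<2^L$. The blocks of level $j$ are the sets $[l2^j,(l+1)2^j)\cap\{0,\dots,n\}$. Reveal $\mu$ and start with the block of level $L$, at whose left endpoint $X_0=0$ is known. In round $j=L,\dots,1$, examine each current block. If $\mu+X$ at its left endpoint is within $d_j=C_0\sqrt{\log n}\,(2^j/n)^H$ of $\delta_n\mathbb Z$, reveal $X$ at the left endpoint of its right half (if this half is nonempty) and pass to the halves. Otherwise discard the block. If $\delta_n=0$, never discard.

For large $C_0$, all pairs of grid points satisfy $|X_t-X_s|\le C_0\sqrt{\log n}\,|t-s|^H$ with probability tending to one under both indices. On that event $Z$ is constant on discarded blocks, so the data are a fixed function of the revealed values. By Pinsker's inequality, it suffices to show that the Kullback--Leibler divergence between the two laws of the revealed values vanishes. Integrating over $\mu$, the expected number of revealed values is at most
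\[
\min\Big(n,\ C\sum_{j=1}^Ln2^{-j}d_j/\delta_n\Big)\le C(r_n^*)^2\sqrt{\log n}.
\]

Consider one round. Let $S$ be the set revealed earlier and $S'$ the set revealed now. The selection depends only on values already revealed, so the conditional law of $X_{S'}$ is the usual Gaussian one given $X_S$. Under $H$, standardize $X_S$ to $\zeta_S$, and standardize the innovation of $X_{S'}$. Under $H'$, the covariance matrix of these standardized vectors is within $\tau$ of the identity in operator norm. The conditional mean of the innovation is thus at most $2\tau|\zeta_S|$ in norm, and its conditional covariance is within $2\tau$ of the identity. The divergence of the round is therefore at most $C\tau^2(|S'|+|\zeta_S|^2)$.

For a deterministic set $S$ we have $\E e^{|\zeta_S|^2/4}=2^{|S|/2}$. Summing over all sets shows that, for random $S$,
\[
\E\exp\big(|\zeta_S|^2/4-|S|\log(2n)\big)\le(1+1/n)^n\le e.
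\]
By Jensen's inequality, $\E|\zeta_S|^2\le4+4\log(2n)\E|S|$. By the chain rule over the $L$ rounds, the total divergence is at most $C\tau^2(r_n^*)^2(\log n)^{5/2}=O((\log n)^{-3/2})$.
\end{proof}

\section{Expression for the asymptotic variance}\label{app:var}

For a standard fBm observed at the integers, define
\[
\Sigma_K(\theta):=\frac1K\E\Big|\sum_{i=1}^K\hat\psi(\theta;B^H_i,\dots,B^H_{i+m})\Big|^2,\qquad\Sigma(\theta):=\lim_{K\to\infty}\Sigma_K(\theta).
\]

\begin{lemma}\label{lem:Sigma}
Under \eqref{eq:J}, the limit exists uniformly in $\theta$, and $\Sigma_K(\theta)\le C(1+|\theta|)^{-2}$. The function $\Sigma$ is continuous and $\Sigma(0)>0$.
\end{lemma}

\begin{proof}
Take $X=B^H$, for which $\bx_i^u=\bx_i$. By Lemma \ref{lem:mix}, Lemma \ref{lem:mart}(i) applies to $\chi_i=n^{-1/2}\hat\psi(\theta;\bx_i)\one\{u_0<i\le n-m\}$ with $A=C/(1+|\theta|)$. By stationarity of the increments, $\sum_B\|\chi_B\|_2^2\to\Sigma_K(\theta)$ as $n\to\infty$. On the other hand, $\sum_B\|D_B\|_2^2\le CA^2$ does not depend on $K$. Hence $\Sigma_K\le CA^2$ and $|\Sigma_K^{1/2}-\Sigma_{K'}^{1/2}|\le CAK^{-c}$ for $K'\ge K$. Each $\Sigma_K$ is continuous, so only positivity remains.

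We have $\hat\psi(0;\bx)=\sum_kw_kk^{-H}|x_k-x_0|$, and all even Hermite coefficients of $|x|$ are nonzero. Keeping only the chaos of a large even order $q$, we find that $\Sigma(0)$ is at least a positive multiple of
\[
\sum_{i\in\mathbb Z}\sum_{k,l=1}^mw_kw_l\operatorname{Corr}(B^H_k,B^H_{i+l}-B^H_i)^q.
\]
The correlations are $O(|i|^{2H-2})$, and they have modulus less than one unless $i=0$ and $k=l$. By dominated convergence, the sum tends to $\sum_kw_k^2>0$ as $q\to\infty$.
\end{proof}

\end{document}
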